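\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\weak}{\stackrel{w}{\longrightarrow}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Chung-Lu random graphs with unbounded inhomogeneity]{Central limit theorems for the principal eigenvalue and eigenvector of Chung-Lu random graphs with unbounded inhomogeneity}
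\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Chung-Lu random graph with expected degrees $d_i$ bounded away from zero and edge probabilities bounded away from one. Let $\Lambda$ be the largest root of $\sum_i d_i^2\Lambda/(\Lambda^2-d_i)=\sum_i d_i$, and assume that $\Lambda-\max_i\sqrt{d_i}\gg\sqrt{\log n}$. The degrees need not be comparable, and the ratio of the principal eigenvalue to the norm of the centred adjacency matrix may tend to one. We identify the mean and the variance of the principal eigenvalue and give a necessary and sufficient condition for a central limit theorem, which holds in particular when the edge probabilities tend to zero uniformly. We also prove a central limit theorem for the components of the principal eigenvector in an explicit range of degrees. An example shows that the order $\sqrt{\log n}$ cannot be lowered in the eigenvalue theorem. The results cover truncated power laws with any exponent $\tau\in(2,3)$, for truncation levels $(\log n)^{1/(6-2\tau)}\ll M\ll\sqrt n$.
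\end{abstract}

\keywords{Chung-Lu random graph; principal eigenvalue and eigenvector; central limit theorem; power-law degrees}
\maketitle

\section{Introduction, main results and discussion}

\subsection{Introduction}

Dionigi, Garlaschelli, Hazra, den Hollander and Mandjes \cite{DGHHM} proved a central limit theorem (CLT) for the principal eigenvalue and eigenvector of a Chung-Lu random graph whose expected degrees are all of the same order. They asked for an extension to degrees with a power-law tail. In this paper we replace their hypotheses by a gap condition that permits widely different degrees.

\subsubsection{Setting}

Let $d=(d_i)_{i\in[n]}$ be a vector of positive numbers, depending on $n$, and put
\[
m_k=\sum_i d_i^k\quad(k\geq1),\qquad m_\infty=\max_i d_i,\qquad m_0=\min_i d_i.
\]
When $m_\infty^2\le m_1$, the Chung-Lu random graph \cite{CL} has a symmetric adjacency matrix $A$ whose entries $(A_{ij})_{i\le j}$ are independent Bernoulli variables with means $p_{ij}=d_id_j/m_1$. As in \cite{DGHHM}, loops are allowed, so that $D_i=\sum_jA_{ij}$ has mean $d_i$. We write $\lambda_1$ for the largest eigenvalue of $A$, $v_1$ for an associated non-negative unit eigenvector, and $H=(h_{ij})=A-\E[A]$.

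\subsubsection{Principal eigenvalue and eigenvector}

For Erd\H{o}s-R\'enyi graphs the CLT for $\lambda_1$ is due to F\"uredi and Koml\'os \cite{FK} in the dense case and to Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY} in the sparse case; see also \cite{Dia}. It has been extended to bounded kernels of finite rank \cite{CCH}, to generalised Wigner matrices \cite{BCH} and to directed graphs \cite{HP}. Entrywise CLTs for eigenvectors of sparse low-rank models appear in \cite{Xie}. Fan, Fan, Han and Lv \cite{FFHL} allow general variance profiles. For strongly inhomogeneous Chung-Lu graphs their eigenvalue theorem requires $m_2/m_1\gg n^{\eps}\sqrt{m_\infty}$, and gives a CLT when the fluctuations dominate an error of order $\sqrt{m_\infty}\,m_1/m_2$. In these results the principal eigenvalue exceeds the scale of the noise by a diverging factor.

\subsubsection{Chung-Lu random graphs}

Chung, Lu and Vu \cite{CLV} showed that $\lambda_1$ is asymptotic to the larger of $m_2/m_1$ and $\sqrt{m_\infty}$ when these two differ by a suitable power of $\log n$. For power laws the two scales cross at exponent $5/2$. Nadakuditi and Newman \cite{NN} studied the spectrum, including the effect of hubs, by non-rigorous resolvent calculations. Buc-d'Alch\'e and Knowles \cite{BK} located the eigenvalues created by hubs when $m_2/m_1$ is at most a small power of $\log n$.

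The closest work is \cite{DGHHM}. Under the conditions
\begin{equation}\label{eq:old}
m_0\asymp m_\infty,\qquad(\log n)^{2\xi}\ll m_\infty\ll n^{1/2}\quad\text{for some }\xi>2,
\end{equation}
it is shown there that
\begin{equation}\label{eq:oldres}
\E[\lambda_1]=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}+o(1),\qquad
\frac{m_2\sqrt{m_1}}{m_3}\,(\lambda_1-\E[\lambda_1])\weak\cN(0,2),
\end{equation}
and that the components of $v_1$ satisfy a CLT when $m_\infty\gg(\log n)^{4\xi}$. Our theorems contain \eqref{eq:oldres}. They also apply to many sequences with $m_2/m_1\ll\sqrt{m_\infty}$, for which $\lambda_1/\|H\|\to1$. In this generality both the mean and the variance take a different form.

\subsubsection{Outline}

The results are stated in Section \ref{sub:main} and discussed in Section \ref{sub:disc}. Section \ref{sec:value} treats the eigenvalue and Section \ref{sec:vector} the eigenvector. Section \ref{sec:rest} deals with the failure of the gap condition and with power laws.

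\subsection{Main results}\label{sub:main}

\subsubsection{Set-up}

Define
\[
g_i(w)=\frac{w}{w^2-d_i},\qquad u_i(w)=d_ig_i(w),\qquad f(w)=\frac1{m_1}\sum_id_i^2g_i(w).
\]
On $(\sqrt{m_\infty},\infty)$ the function $f$ decreases from $\infty$ to $0$. Let $\Lambda$ be the solution of $f(\Lambda)=1$ in this interval, and let $\eta=\Lambda-\sqrt{m_\infty}$.

\begin{assumption}\label{ass}
As $n\to\infty$:
\begin{itemize}
\item[(A1)] \textbf{Non-degeneracy:} $\liminf m_0>0$ and $\limsup m_\infty^2/m_1<1$.
\item[(A2)] \textbf{Gap:} $\eta\gg\sqrt{\log n}$.
\end{itemize}
\end{assumption}

Let $N$ be the number of vertices with $d_i=m_\infty$. We have $1/\Lambda\le g_i(\Lambda)\le1/\eta$ for all $i$, and $g_i(\Lambda)\geq1/(2\eta)$ when $d_i=m_\infty$. Hence
\begin{equation}\label{eq:Lambda}
\max\Big\{\frac{m_2}{m_1}-\sqrt{m_\infty},\ \frac{Nm_\infty^2}{2m_1}\Big\}\le\eta\le\frac{m_2}{m_1},
\end{equation}
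which gives two simple sufficient conditions for (A2).

\subsubsection{Notation}

For a vector $\phi$ let $\av{\phi}=m_1^{-1}\sum_jd_j\phi_j$, so that $\sum_jp_{ij}\phi_j=d_i\av\phi$. Products and powers of vectors are taken componentwise. Put $s_{ij}=p_{ij}(1-p_{ij})$ and
\begin{equation}\label{eq:defs}
g_i=g_i(\Lambda),\quad u_i=u_i(\Lambda),\quad u_\infty=\max_iu_i,\quad\mu_k=\av{u^k},\quad
Z=\sum_iu_i^2\Big(1+\frac{d_i}{\Lambda^2}\Big).
\end{equation}
We write $a\lesssim b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, and $\weak$ for weak convergence. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$-norm of a random variable. An event holds \emph{with very high probability} (wvhp) if its complement has probability $O(n^{-c})$ for every $c$. In a bound that holds wvhp, the implicit constant may depend on $c$.

\subsubsection{CLT for the principal eigenvalue}

The fluctuations of $\lambda_1$ are those of the linear statistic
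\[
\cL=\frac1Z\sum_{i\le j}c_{ij}h_{ij},\qquad c_{ij}=2u_iu_j+\frac{u_i^2+u_j^2}{\Lambda}\quad(i<j),\qquad c_{ii}=u_i^2,
\]
whose variance is $\sigma^2=Z^{-2}\sum_{i\le j}s_{ij}c_{ij}^2$.

\begin{theorem}\label{thm:value}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[\rm(I)] $\displaystyle\E[\lambda_1]=\Lambda+b+o(1)$, where $\displaystyle b=\frac1Z\sum_iu_i^2\Big(\frac{d_i}{\Lambda^2}-p_{ii}\Big)\in[-1,1]$.
\item[\rm(II)] $\|\lambda_1-\E[\lambda_1]-\cL\|_2=o(\sigma)$. In particular, $\Var(\lambda_1)\sim\sigma^2$.
\item[\rm(III)] $(\lambda_1-\E[\lambda_1])/\sigma\weak\cN(0,1)$ if and only if
\begin{equation}\label{eq:iff}
\frac{m_\infty^2}{m_1}\cdot\frac{m_\infty u_\infty^2}{\sum_id_iu_i^2}\to0.
\end{equation}
\item[\rm(IV)] If $m_\infty^2\ll m_1$, then \eqref{eq:iff} holds and
\[
\sigma^2\sim\frac{m_1}{Z^2}\Big(2\mu_2^2+\frac{4\mu_3}{\Lambda}+\frac{\mu_4}{\Lambda^2}\Big).
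\]
\end{itemize}
\end{theorem}

\subsubsection{CLT for the principal eigenvector}

The deterministic profile of $v_1$ is $u/\sqrt Z$, which in general is not parallel to $d$.

\begin{theorem}\label{thm:vector}
Suppose that Assumption \ref{ass} holds, and let $s(i)^2=\sum_js_{ij}u_j^2$.
\begin{itemize}
\item[\rm(I)] $\sum_id_i(\sqrt Z\,v_1(i)-u_i)^2=o_\Pro(\sum_id_iu_i^2)$.
\item[\rm(II)] If $i=i_n$ satisfies $d_i\ll\eta^2\mu_2$, then
\[
\frac{\sqrt Z\,v_1(i)-u_i}{g_i\,s(i)}=\frac1{s(i)}\sum_jh_{ij}u_j+o_\Pro(1).
\]
If also $d_i\gg u_\infty^2/\mu_2$, then this converges weakly to $\cN(0,1)$.
\end{itemize}
\end{theorem}

\subsubsection{Failure of the gap condition}

Condition (A2) cannot be weakened to $\eta\gtrsim\sqrt{\log n}$.

\begin{proposition}\label{prop:sharp}
There is a degree sequence with $m_0\to\infty$, $m_\infty^2\ll m_1$ and $\eta=\frac14\sqrt{\log n}$ for which $\E[\lambda_1]-\Lambda\to\infty$ and $(\lambda_1-\E[\lambda_1])/\sigma$ is not tight.
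\end{proposition}

When finitely many hubs dominate we can still identify the limit law, which need not be Gaussian.

\begin{theorem}\label{thm:hubs}
Let $d_1\geq\dots\geq d_n$ and fix $k\geq1$. Suppose that $\liminf m_0>0$, $m_\infty^2\ll m_1$, and
\[
\sqrt{d_1}-\sqrt{d_{k+1}}\gg\sqrt{\log n},\qquad\frac{\sqrt{d_1}}{m_1}\sum_{j>k}\frac{d_j^2}{d_1-d_j}\to\gamma\in[0,1).
\]
Then $\lambda_1=\max_{i\le k}\sqrt{D_i}+\gamma/2+o_\Pro(1)$. If $d_1=\dots=d_k$, then $2(\lambda_1-\sqrt{d_1})-\gamma$ converges weakly to the maximum of $k$ independent standard normal variables.
\end{theorem}

\subsubsection{Power laws}

For $\tau<3$ a power law must be truncated in order to have $p_{ij}\le1$.

\begin{corollary}\label{cor:power}
{\rm(I)} Let $2<\tau<3$ and $d_i=\min\{M,(n/i)^{1/(\tau-1)}\}$, where $(\log n)^{1/(6-2\tau)}\ll M\ll\sqrt n$. Then Assumption \ref{ass} holds, $\eta\asymp M^{3-\tau}$, and
\[
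\frac{\sqrt{m_1}}{\kappa_\tau M}\,(\lambda_1-\E[\lambda_1])\weak\cN(0,2),\qquad
\kappa_\tau=\begin{cases}\frac{3(3-\tau)}{2(4-\tau)},&2<\tau<\frac52,\\[3pt]\frac12,&\frac52<\tau<3,\end{cases}
\]
with $\kappa_{5/2}$ given by \eqref{eq:kappa}. The CLT in Theorem \ref{thm:vector}{\rm(II)} holds whenever $d_i\gg M^{\tau-2}$.

{\rm(II)} Let $\tau>3$ and $d_i=(n/i)^{1/(\tau-1)}$. Then $2(\lambda_1-\sqrt{d_1})\weak\cN(0,1)$.
\end{corollary}

\subsection{Discussion}\label{sub:disc}

\medskip\noindent\textbf{1.}
Assume (A1), $m_\infty^2\ll m_1$ and $m_2/m_1\gg\sqrt{m_\infty}+\sqrt{\log n}$. By \eqref{eq:Lambda}, (A2) holds, $\Lambda\sim m_2/m_1$ and $u_i\sim d_i/\Lambda$. Since $u_\infty\ll\Lambda$ and $\mu_2\geq\mu_1^2=1$, Theorem \ref{thm:value}(IV) gives $\sigma^2\sim2m_3^2/(m_1m_2^2)$. This is the CLT in \eqref{eq:oldres}, with no condition on $m_\infty/m_0$. If moreover $m_0\asymp m_\infty$, then $b=o(1)$, and the identity $\Lambda=\sum_{k\geq0}m_{k+2}/(m_1\Lambda^{2k})$ gives the mean in \eqref{eq:oldres}. The eigenvector CLT then holds at every vertex. For comparable degrees the range in \eqref{eq:old} is thus enlarged to $\sqrt{\log n}\ll m_\infty\ll n$.

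\medskip\noindent\textbf{2.}
In Corollary \ref{cor:power}(I) with $\tau>5/2$ we have $\|\E[A]\|=m_2/m_1\ll\sqrt{m_\infty}$. Hence $\lambda_1/\|H\|\to1$ in probability, and the norm bounds that justify truncating the expansion in powers of $H/\lambda_1$ in \cite{DGHHM} are not available.

\medskip\noindent\textbf{3.}
The term $2u_iu_j$ in $c_{ij}$ is the one predicted by first-order perturbation theory. The other term records that a new edge raises the degrees of its endpoints. It cannot be dropped: if $\lfloor n^{1/2}\rfloor$ vertices have $d_i=n^{1/3}$ and the others have $d_i=2n^{1/6}$, then the three terms in Theorem \ref{thm:value}(IV) are of the same order.

\medskip\noindent\textbf{4.}
Condition (A2) is optimal as a condition on $\eta$ for all degree sequences. We do not claim that it is optimal for each sequence. For constant degrees, for instance, the first-order transition occurs at the slightly smaller scale $\sqrt{\log n/\log\log n}$ \cite{KS}. We do not classify the limit laws when both (A2) and the hypotheses of Theorem \ref{thm:hubs} fail. Nor do we extend the estimates of \cite{DGHHM} on the mean of $v_1$ and on its distance to $d/\|d\|$.

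\medskip\noindent\textbf{5.}
The reduction to a scalar equation is the classical one used in \cite{EKYY,DGHHM}. The approximation of the diagonal of the resolvent by $g_i$ is a simplified form of the self-consistent equation in \cite{NN}. Lugosi, Mendelson and Zhivotovskiy \cite{LMZ} combined the Efron-Stein inequality with eigenvector estimates to bound $\Var(\lambda_1)$ for Erd\H{o}s-R\'enyi graphs; we apply that inequality after subtracting a linear term. The splitting by row length in Lemma \ref{lem:product} follows an idea of Vershynin \cite{Ver}.

\section{Proof of Theorem \ref{thm:value}}\label{sec:value}

Since $A=H+dd^t/m_1$, a real number $w>\lambda_{\max}(H)$ is an eigenvalue of $A$ if and only if
\begin{equation}\label{eq:secular}
\frac1{m_1}d^t(w-H)^{-1}d=1.
\end{equation}
By interlacing, such a $w$ equals $\lambda_1$ and is simple, and its eigenvector is $(w-H)^{-1}d$. Section \ref{sub:edge} shows that $\Lambda$ lies above the spectrum of $H$. Section \ref{sub:exp} expands the left-hand side of \eqref{eq:secular} at deterministic $w$, and Section \ref{sub:clt} solves the equation.

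Put $\ell=\log n$. With Theorem \ref{thm:hubs} in mind, in Sections \ref{sub:edge}--\ref{sub:exp} we assume only that $\liminf m_0>0$ and that $M,z$ are numbers with
\begin{equation}\label{eq:adm}
m_\infty\le M\le\sqrt{m_1},\qquad z\le2n,\qquad\eta:=z-\sqrt M\gg\sqrt\ell,\qquad f(z)\lesssim1.
\end{equation}
There the quantities in \eqref{eq:defs} are defined with $z$ in place of $\Lambda$. Under Assumption \ref{ass} we may take $M=m_\infty$ and $z=\Lambda$, by \eqref{eq:Lambda}. Put
\[
\omega=\eta/\sqrt\ell\to\infty,\qquad\nu=-f'(z)=Z/m_1,\qquad\Gamma^2=\mu_2^2+\mu_4/z^2.
\]
The definitions give
\begin{equation}\label{eq:el1}
\frac1z\le g_i\le\frac1\eta,\qquad g_i(w)=\frac1w+\frac{u_i(w)}{w^2},\qquad\av d\le zf(z)\lesssim z.
\end{equation}
From these, $\av{dg}=f(z)$ and the Cauchy-Schwarz inequality we get, in turn,
\begin{equation}\label{eq:el2}
\av{dg^2}\le\nu\le2\av{dg^2}\lesssim\frac1\eta,\qquad\mu_2\le M\nu,\qquad\av{g^2}\lesssim\frac1{z^2},\qquad\av{\sqrt d\,g^2}\lesssim\frac1{z\sqrt\eta}.
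\end{equation}

\subsection{The upper edge of the spectrum}\label{sub:edge}

We use three standard results. All dimensions are at most $n$.
\begin{itemize}
\item[(T1)] (Talagrand; see \cite[Chapter 7]{BLM}.) A convex $1$-Lipschitz function $\Phi$ of independent variables in $[-1,1]$ satisfies $\Pro(|\Phi-\E\Phi|>t)\le Ce^{-ct^2}$. In particular, if $h$ is a vector of such variables and $B$ is a deterministic linear map, then wvhp $\|Bh\|=(\E\|Bh\|^2)^{1/2}+O(\sqrt\ell\,\|B\|)$.
\item[(T2)] (\cite[Corollary 3.12 and Remark 3.13]{BvH}.) Let $X$ be symmetric or rectangular, with centred entries that are independent (up to symmetry) and bounded by $\beta$. If the variances in each row and column sum to at most $\alpha^2$, then wvhp $\|X\|\lesssim\alpha+\beta\sqrt\ell$.
\item[(T3)] (Matrix Bernstein, \cite[Theorem 1.6]{Tro}.) If $Y$ is a sum of independent centred matrices of norm at most $\beta$, then wvhp $\|Y\|\lesssim\sqrt\ell\,(\|\E YY^t\|+\|\E Y^tY\|)^{1/2}+\beta\ell$.
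\end{itemize}
The term $\beta\ell$ in (T3) is too large for our purpose. The next lemma reduces it.

\begin{lemma}\label{lem:product}
Let $X$ have independent centred entries bounded by $\beta$, and let $B$ be a deterministic matrix with rows $b_k$. Put $\alpha_1^2=\max_i\sum_k\E[X_{ik}^2]\|b_k\|^2$ and $\alpha_2^2=\max_k\sum_i\E[X_{ik}^2]$. Then wvhp
\[
\|XB\|^2\lesssim\ell\,\big(\alpha_1^2+(\alpha_2^2+\beta^2)\|B\|^2\big).
\]
\end{lemma}

\begin{proof}
Write $XB=\sum_{i,k}X_{ik}\delta_ib_k$, with $\delta_i$ the standard basis vectors. For the terms with $\|b_k\|\le\|B\|/\sqrt\ell$ use (T3). The summands have norm at most $\beta\|B\|/\sqrt\ell$, and the two variances are at most $\alpha_1^2$ and $\alpha_2^2\|B\|^2$. The remaining $k$ index a submatrix of $X$ whose row variances sum to at most $\ell\alpha_1^2/\|B\|^2$. Bound its norm by (T2) and multiply by $\|B\|$.
\end{proof}

\begin{proposition}\label{prop:edge}
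Under \eqref{eq:adm}, wvhp $z-H$ is positive definite and $((z-H)^{-1})_{ii}\le3g_i$ for all $i$.
\end{proposition}

\begin{proof}
Let $L=\{k:d_k\le z^2/\sqrt\ell\}$ and $V=[n]\setminus L$. By (T2), wvhp $\|H\|\lesssim z$ and $\|H_{LL}\|\le z/2$. We condition on an $H_{LL}$ with this property, so that $P=(z-H_{LL})^{-1}$ is positive definite and $\|P\|\le2/z$. All estimates below hold wvhp. Put
\[
X=H_{VL},\qquad G=\diag(g_i)_{i\in V},\qquad Y=G^{1/2}X,\qquad W=YPY^t,
\]
and let $X_i$ be the $i$-th row of $X$, viewed as a column vector. Since $g_i(z-d_i/z)=1$, the rescaled Schur complement of $z-H_{LL}$ in $z-H$ is
\[
Q=G^{1/2}(z-H_{VV}-XPX^t)G^{1/2}=\mathrm{Id}-G^{1/2}H_{VV}G^{1/2}-\big(W-\diag(u_i/z)\big).
\]
Steps 1--3 show that $\|Q-\mathrm{Id}\|=o(1)$. We repeatedly use that
\begin{equation}\label{eq:vol}
u_i\le z^2/\eta,\qquad\av{g\one_{\{d>t\}}}\le f(z)/t\lesssim1/t.
\end{equation}

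\emph{Step 1: edges inside $V$.} The entries of $G^{1/2}H_{VV}G^{1/2}$ are bounded by $1/\eta$. The variances in row $i$ sum to at most $u_i\av{g\one_V}\lesssim1/\omega$. By (T2) its norm is $O(\omega^{-1/2})$.

\emph{Step 2: the diagonal of $W$.} Let $t_i=\sum_{k\in L}s_{ik}P_{kk}\le2z$. By (T1), $\|P^{1/2}X_i\|=\sqrt{t_i}+O(\sqrt{\ell/z})$, and so $X_i^tPX_i=t_i+O(\sqrt\ell)$. Also by (T1), $\|H\delta_k\|^2\lesssim d_k+\ell$. The identity $P=z^{-1}+z^{-2}H_{LL}+z^{-2}H_{LL}PH_{LL}$ therefore gives $|P_{kk}-1/z|\lesssim(z+d_k+\ell)/z^3$, whence
\[
\sum_{k\in L}s_{ik}|P_{kk}-1/z|\lesssim\frac{d_i(z+\av d+\ell)}{z^3}\lesssim\sqrt\ell.
\]
Moreover,
\[
0\le d_i-\sum_{k\in L}s_{ik}\le d_i\av{\one_V}+\sum_kp_{ik}^2\le(\sqrt\ell+1)\av d\lesssim z\sqrt\ell.
\]
Hence $t_i=d_i/z+O(\sqrt\ell)$ and $|W_{ii}-u_i/z|\lesssim g_i\sqrt\ell\le1/\omega$.

\emph{Step 3: the off-diagonal part of $W$.} Since $z\geq\omega\sqrt\ell$, we can partition $V$ into
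\[
V_1=\{i\in V:d_i>z^2/\sqrt\omega\},\qquad V_3=\{i\in V:d_i\le z\sqrt\ell\},\qquad V_2=V\setminus(V_1\cup V_3).
\]
Let $Y_J$ consist of the rows of $Y$ indexed by $J$. We always have $\|Y_J\|^2\le\|H\|^2/\eta\lesssim z^2/\eta$. Suppose that $J\neq\emptyset$ and $d_i\le t\le z^2/2$ on $J$. Then $g_i\le2/z$ on $J$ and $d_k\le t$ on $L$, so (T2) gives $\|Y_J\|^2\lesssim(t+\ell)/z$. Thus $\|Y_{V_2\cup V_3}\|^2\lesssim z/\sqrt\omega$ and $\|Y_{V_3}\|^2\lesssim\sqrt\ell$. As $\|W_{IJ}\|\le2\|Y_I\|\|Y_J\|/z$, the blocks $(V_2\cup V_3)\times(V_2\cup V_3)$ and $V_1\times V_3$ of $W$ have norm $O(\omega^{-1/2})$. Removing the diagonal of the former at most doubles its norm.

Next fix disjoint sets $I\subset V_1$ and $J\subset V_1\cup V_2$. Condition on $Y_J$ and apply Lemma \ref{lem:product} to $W_{IJ}=Y_IB$ with $B=PY_J^t$. We have
\[
\beta^2=1/\eta,\qquad\|B\|^2\lesssim1/\eta,\qquad\alpha_2^2\le\max_{k\in L}d_k\av{g\one_{V_1}}\lesssim\sqrt{\omega/\ell}.
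\]
To bound $\alpha_1$, put $\Delta=\diag(\sqrt{d_k})_{k\in L}$. Using $2d_kd_l\le d_k^2+d_l^2$, we get
\[
\E\|\Delta PX_j\|^2\le\frac{d_j}{m_1}\sum_{k,l\in L}d_kd_lP_{kl}^2\le d_j\av d\|P\|^2\lesssim\frac{d_j}z.
\]
For $j\in J$ we also have $\ell\|\Delta P\|^2\lesssim\sqrt\ell\le d_j/z$, so (T1) gives $\|\Delta PX_j\|^2\lesssim d_j/z$. By \eqref{eq:vol},
\[
\alpha_1^2\le\frac{z^2}{\eta\,m_1}\sum_{j\in J}g_j\|\Delta PX_j\|^2\lesssim\frac z\eta\av{g\one_J}\lesssim\frac1{\eta\sqrt\ell}.
\]
Lemma \ref{lem:product} now yields
\begin{equation}\label{eq:WIJ}
\|W_{IJ}\|^2\lesssim\omega^{-1}+\omega^{-1/2}+\omega^{-2},
\end{equation}
with a failure probability that is bounded uniformly in $I,J$. This settles the block $V_1\times V_2$. The off-diagonal part of the block $V_1\times V_1$ is four times the average over all $I\subset V_1$ of $W_{I,V_1\setminus I}$, padded with zeros. Each of these matrices has norm at most $n^C$. By Fubini's theorem and Markov's inequality, wvhp \eqref{eq:WIJ} fails for at most a fraction $n^{-C-1}$ of the sets $I$. So the average has norm $o(1)$.

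\emph{Step 4: inversion.} We have shown that $Q\succeq\frac12$. Hence $z-H$ is positive definite, and the diagonal blocks of its inverse are $G^{1/2}Q^{-1}G^{1/2}$ and $P+PY^tQ^{-1}YP$. This proves the claim for $i\in V$. For $k\in L$ the diagonal entry is at most $2/z+2\|YP\delta_k\|^2$. We have
\[
\E\|YP\delta_k\|^2\le\av{g\one_V}\sum_{l\in L}d_lP_{lk}^2\lesssim z^{-2},
\]
and the linear map $X\mapsto YP\delta_k$ has norm at most $2/(z\sqrt\eta)$. By (T1), $\|YP\delta_k\|^2\lesssim z^{-2}(1+\ell/\eta)=o(1/z)$. Since $g_k\geq1/z$, the claim follows.
\end{proof}

\subsection{Expansion of the eigenvalue equation}\label{sub:exp}

Let $z_-=z-\eta/2$ and $\cD=\{w\in\mathbb C:|w-z|\le\eta/4\}$. From $2g_i(w)=(w-\sqrt{d_i})^{-1}+(w+\sqrt{d_i})^{-1}$ we see that $g_i(z_-)\le2g_i$, so $z_-$ satisfies \eqref{eq:adm} as well. The same formula gives
\begin{equation}\label{eq:gder}
|g_i(w)|\lesssim g_i,\qquad|g_i'(w)|\lesssim g_i^2,\qquad|g_i''(w)|\lesssim g_i^3,\qquad w\in\cD.
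\end{equation}
All estimates in this section are uniform in $w\in\cD$ and in the vertices.

For $S\subset[n]$ let $\Omega^S$ be the event that $z_--H_{SS}$ is positive definite and $((z_--H_{SS})^{-1})_{ii}\le6g_i$ for all $i\in S$. For positive definite $B$ we have $(B^{-1})_{ii}=\max_y(2y_i-y^tBy)$, and so $\Omega^S\subset\Omega^T$ when $T\subset S$. Define
\[
R^S=R^S(w)=\one_{\Omega^S}\,(w-H_{SS})^{-1},\qquad x^S=x^S(w)=R^Sd,
\]
where $R^S$ is extended by zero outside $S\times S$. These depend on $H_{SS}$ only. We omit the superscript when $S=[n]$, write $(i)$ for $[n]\setminus\{i\}$, and put
\[
F(w)=\frac1{m_1}d^tR(w)d=\av{x(w)}.
\]
By Proposition \ref{prop:edge}, $\Omega$ holds wvhp. All random variables below are at most $n^C$, and all deterministic bounds are at least $n^{-C}$. We may therefore neglect $\Omega^c$ in moment estimates.

On $\Omega^S$ each eigenvalue $\xi$ of $H_{SS}$ satisfies $\operatorname{Re}w-\xi\geq(z_--\xi)+\eta/4$. The spectral theorem gives
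\begin{equation}\label{eq:apriori}
|R^S_{ij}|\le6\sqrt{g_ig_j},\qquad\sum_j|R^S_{ij}|^2\le\frac4\eta|R^S_{ii}|,\qquad\sum_{j,k}d_jd_k|R^S_{jk}|^2\lesssim\frac{m_1}\eta,
\end{equation}
where the third bound follows from the first two and $2d_jd_k\le d_j^2+d_k^2$. By Schur's formula, for $i\in S$,
\begin{equation}\label{eq:schurx}
x_i^S=R_{ii}^S\,(d_i+\zeta_i^S),\qquad\zeta_i^S=\sum_jh_{ij}x_j^{S\setminus\{i\}},
\end{equation}
and, on $\Omega$,
\begin{equation}\label{eq:schurR}
R_{ii}-g_i(w)=R_{ii}\,g_i(w)\,\eps_i,\qquad\eps_i=h_{ii}+\sum_{j,k}h_{ij}R^{(i)}_{jk}h_{ki}-\frac{d_i}w.
\end{equation}
We write $r=(R_{ii})_{i\in[n]}$.

\begin{lemma}\label{lem:diag}
We have $\|\eps_i\|_2\lesssim\sqrt{d_i/M}$ and $\E[\eps_i]=f(w)(d_i/w^2-p_{ii})+O(\eta^{-1/2})$. Moreover,
\begin{equation}\label{eq:diag}
\|r_i-g_i(w)\|_2\lesssim g_i^2\sqrt{\frac{d_i}M},\qquad\E\av{|r-g(w)|}\lesssim\frac1{z\sqrt{M\eta}},\qquad\E\av{|r-1/w|^2}\lesssim\frac1{z^2\eta}.
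\end{equation}
\end{lemma}

\begin{proof}
The conditional mean of $\eps_i$ given $R^{(i)}$ is $\bar\eps_i=\sum_js_{ij}R^{(i)}_{jj}-d_i/w$. By \eqref{eq:el2}, \eqref{eq:apriori} and $M^2\le m_1$, the conditional variance is at most a constant times
\[
p_{ii}+d_i\av{g^2}+\frac{d_i^2}{m_1^2}\sum_{j,k}d_jd_k|R_{jk}^{(i)}|^2\lesssim\frac{d_i}M.
\]
On $\Omega$ we have $R_{jj}-R_{jj}^{(i)}=R_{ij}^2/R_{ii}$ for all $j$. Since $p_{ij}\le d_i/M$, \eqref{eq:apriori} gives $\sum_jp_{ij}|R_{jj}-R^{(i)}_{jj}|\le4d_i/(M\eta)$. By \eqref{eq:el1},
\[
\sum_js_{ij}g_j(w)=\frac{d_i}w+f(w)\Big(\frac{d_i}{w^2}-p_{ii}\Big).
\]
Together with \eqref{eq:schurR}, this shows that, on $\Omega$,
\[
\bar\eps_i=f(w)\Big(\frac{d_i}{w^2}-p_{ii}\Big)+O\Big(\frac{d_i}{M\eta}+d_i\av{g^2|\eps|}\Big).
\]
The main term is $O(d_i/M)$. Let $\Psi=\max_j\sqrt{M/d_j}\,\|\eps_j\|_2$. By \eqref{eq:el2} and $\sqrt{d_i}\le z$,
\[
d_i\|\av{g^2|\eps|}\|_2\le\frac{d_i\Psi}{\sqrt M}\av{\sqrt d\,g^2}\lesssim\sqrt{\frac{d_i}M}\,\frac\Psi{\sqrt\eta}.
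\]
Hence $\Psi\lesssim1+\Psi/\sqrt\eta$, so $\Psi\lesssim1$. This proves both claims on $\eps_i$. The bounds \eqref{eq:diag} follow from \eqref{eq:schurR}, \eqref{eq:el1} and \eqref{eq:el2}.
\end{proof}

At vertices of small degree $x_i$ is not concentrated. We therefore measure random vectors in the norm
\[
\|y\|_*=\Big(\E\big[\av{|y|^2}^2\big]+z^{-2}\,\E\av{|y|^4}\Big)^{1/4},\qquad\text{for which }\|u\|_*^4=\Gamma^2.
\]

\begin{lemma}\label{lem:x}
We have $\E|\zeta_i|^2\lesssim d_i\mu_2$, $\E\av{|x-u(w)|^2}\lesssim\mu_2/\eta$ and $\|x-u(w)\|_*^4\lesssim\Gamma^2/\eta$.
\end{lemma}

\begin{proof}
Let $\Phi_2=\max_S\E\av{|x^S|^2}$ and $\Phi_4=\max_S\|x^S\|_*^4$, where $S$ runs over all subsets of $[n]$. Set $\zeta_i^S=0$ for $i\notin S$. Since $x^{S\setminus\{i\}}$ is independent of row $i$,
\[
\E|\zeta_i^S|^2\le d_i\Phi_2,\qquad\E|\zeta_i^S|^4\le(3d_i^2+d_iz^2)\Phi_4\le4d_iz^2\Phi_4.
\]
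By \eqref{eq:el2} and Minkowski's inequality, it follows that $\E\av{g^2|\zeta^S|^2}\lesssim\Phi_2/\eta$ and
\[
\|\av{g^2|\zeta^S|^2}\|_2\lesssim z\av{\sqrt d\,g^2}\sqrt{\Phi_4}\lesssim\sqrt{\Phi_4/\eta},\qquad
z^{-2}\,\E\av{g^4|\zeta^S|^4}\lesssim\av{dg^4}\Phi_4\lesssim\Phi_4/\eta^3.
\]
Thus $\|g\zeta^S\|_*^4\lesssim\Phi_4/\eta$. By \eqref{eq:schurx}, $|x_i^S|\le6(u_i+g_i|\zeta_i^S|)$. So $\Phi_2\lesssim\mu_2+\Phi_2/\eta$ and $\Phi_4\lesssim\Gamma^2+\Phi_4/\eta$, which means that $\Phi_2\lesssim\mu_2$ and $\Phi_4\lesssim\Gamma^2$.

Finally, $x_i-u_i(w)=d_i(r_i-g_i(w))+r_i\zeta_i$. The second term has just been estimated. The first is $O(u_i)$ surely and $O(u_i/\eta)$ in $L^2$, by \eqref{eq:diag}. It is therefore $O(u_i/\sqrt\eta)$ in $L^4$, and Minkowski's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:mean}
We have
\[
\E[F(w)]=f(w)+\frac{f(w)}{m_1}\sum_iu_i(w)^2\Big(\frac{d_i}{w^2}-p_{ii}\Big)+O\Big(\frac\nu{\sqrt\eta}\Big)=f(w)+O(\nu).
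\]
\end{lemma}

\begin{proof}
Iterating \eqref{eq:schurR} and using $\|\eps_i\|_2\lesssim1$, we get $\E[r_i]=g_i(w)+g_i(w)^2\E[\eps_i]+O(g_i^3)$. Since $\E[\zeta_i]=0$ and $\mu_2\lesssim M/\eta$,
\[
|\E[r_i\zeta_i]|\le\|r_i-g_i(w)\|_2\|\zeta_i\|_2\lesssim d_ig_i^2\sqrt{\mu_2/M}\lesssim d_ig_i^2/\sqrt\eta.
\]
Insert these estimates and Lemma \ref{lem:diag} into $F=\av{dr}+\av{r\zeta}$, and use $\av{dg^2}\le\nu$.
\end{proof}

Let $c_{ij}(w)$ be defined like $c_{ij}$, with $u(w)$ and $w$ in place of $u$ and $\Lambda$.

\begin{lemma}\label{lem:lin}
We have $\Var\big(m_1F(w)-\sum_{i\le j}c_{ij}(w)h_{ij}\big)=o(m_1\Gamma^2)$ and $\Var(F(w))\lesssim\Gamma^2/m_1\lesssim\nu^2$.
\end{lemma}

\begin{proof}
For a pair $i\le j$, let the superscripts $0$ and $1$ indicate that $A_{ij}$ is set to $0$ and $1$. By the Efron-Stein inequality \cite[Theorem 3.1]{BLM}, the first variance is at most
\begin{equation}\label{eq:ES}
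\sum_{i\le j}s_{ij}\,\E|m_1(F^1-F^0)-c_{ij}(w)|^2.
\end{equation}
Since $s_{ij}\Pro(H^0\notin\Omega\text{ or }H^1\notin\Omega)\le\Pro(\Omega^c)$, we may assume that both matrices lie in $\Omega$. Write $x,R,r$ for $x^0,R^0,r^0$. For $i<j$ the resolvent identity gives
\[
m_1(F^1-F^0)=x_ix_j^1+x_jx_i^1,\qquad x_i^1=x_i+r_ix_j^1+R_{ij}x_i^1,\qquad x_j^1=x_j+r_jx_i^1+R_{ij}x_j^1.
\]
Solving the last two equations, we find
\[
m_1(F^1-F^0)=\frac{2(1-R_{ij})x_ix_j+r_ix_j^2+r_jx_i^2}{(1-R_{ij})^2-r_ir_j}.
\]
For $i=j$ we find $x_i^2/(1-r_i)$ in the same way. All entries of $R$ are $O(1/\eta)$. Hence, in both cases, $|m_1(F^1-F^0)-c_{ij}(w)|\lesssim T_{ij}+T_{ji}$, where $y=x-u(w)$, $\chi_i=|x_i|+u_i$ and
\[
T_{ij}=\big(|y_i|+\chi_i/\eta\big)\big(\chi_j+g_j\chi_i\big)+u_i^2\,|r_j-1/w|.
\]
For any $\Phi\geq0$ we have $s_{ij}\E[\Phi(H^0)]\le p_{ij}\E[\Phi(H)]$. So \eqref{eq:ES} is at most a constant times $\sum_{i,j}p_{ij}\E[T_{ij}^2]$, with $T_{ij}$ now evaluated at $H$. Use $\sum_{i,j}p_{ij}\phi_i\psi_j=m_1\av\phi\av\psi$, the bound $\av{g^2}\lesssim z^{-2}$ and the Cauchy-Schwarz inequality to get
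\[
\frac1{m_1}\sum_{i,j}p_{ij}\E[T_{ij}^2]\lesssim\big(\|y\|_*+\|\chi\|_*/\eta\big)^2\|\chi\|_*^2+\mu_4\,\E\av{|r-1/w|^2}.
\]
This is $o(\Gamma^2)$ by Lemma \ref{lem:x} and \eqref{eq:diag}, which proves the first claim. The second follows from $\sum_{i\le j}p_{ij}|c_{ij}(w)|^2\lesssim m_1\Gamma^2$, together with $m_1\mu_2^2\le m_1M^2\nu^2\le Z^2$ and $m_1\mu_4/z^2\le\sum_iu_i^4\le Z^2$.
\end{proof}

\subsection{CLT for the principal eigenvalue}\label{sub:clt}

We now impose Assumption \ref{ass} and take $M=m_\infty$, $z=\Lambda$. By (A1), $s_{ij}\asymp p_{ij}$, and so
\begin{equation}\label{eq:sigma}
\sigma^2\asymp\frac{m_1\Gamma^2}{Z^2}=\frac{\Gamma^2}{m_1\nu^2}\lesssim1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:value}{\rm(I)--(II)}]
Let $\bar F=\E[F]$. Both $F$ and $\bar F$ are analytic near $\cD$ and real on the real axis. Put
\[
\Xi=\frac1\nu\sup_{|w-\Lambda|\le\eta/8}\big(|F(w)-\bar F(w)|+\eta|F'(w)-\bar F'(w)|\big).
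\]
Cauchy's formula on $\partial\cD$, Lemma \ref{lem:lin} and \eqref{eq:sigma} give $\E[\Xi^2]\lesssim\sigma^2$. Similarly, Lemma \ref{lem:mean} gives $|\bar F'-f'|\lesssim\nu/\eta$ on the smaller disc, while $|f''|\lesssim\nu/\eta$ by \eqref{eq:gder}. Hence, for $|w-\Lambda|\le\eta/8$,
\begin{equation}\label{eq:Fder}
F'(w)=-\nu\Big(1+O\Big(\frac{1+\Xi+|w-\Lambda|}\eta\Big)\Big),\qquad|F(\Lambda)-1|\lesssim\nu(1+\Xi).
\end{equation}
The same holds for $\bar F$ with $\Xi$ replaced by $0$. Since $\bar F(\Lambda)=1+\nu(b+o(1))$ by Lemma \ref{lem:mean}, there is a real $z_0=\Lambda+b+o(1)$ with $\bar F(z_0)=1$.

Let $\cG=\Omega\cap\{\Xi\le\eta/\sqrt\omega\}$. By Chebyshev's inequality, $\Pro(\cG^c)\lesssim\sigma^2/(\omega\ell)$. On $\cG$, \eqref{eq:Fder} shows that $F=1$ has a real solution within $O(1+\Xi)=o(\eta)$ of $\Lambda$. By \eqref{eq:secular} this solution is $\lambda_1$. In particular,
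\begin{equation}\label{eq:tight}
\lambda_1=\Lambda+O_\Pro(1).
\end{equation}
The mean value theorem gives, uniformly on $\cG$,
\[
\lambda_1-z_0=(1+o(1))\,\frac{F(z_0)-\bar F(z_0)}\nu.
\]
By \eqref{eq:gder}, $c_{ij}(z_0)=(1+O(1/\eta))c_{ij}$. Lemma \ref{lem:lin} therefore yields $\|(\lambda_1-z_0-\cL)\one_\cG\|_2=o(\sigma)$.

It remains to treat $\cG^c$. The eigenvalue $\lambda_1$ is a convex $\sqrt2$-Lipschitz function of $(A_{ij})_{i\le j}$. By (T1) and \eqref{eq:tight}, $\E[\lambda_1]=z_0+O(1)$ and wvhp $|\lambda_1-z_0|\lesssim\sqrt\ell$. Hence
\[
\E[(\lambda_1-z_0)^2\one_{\cG^c}]\lesssim\ell\,\Pro(\cG^c)+o(\sigma^2)=o(\sigma^2).
\]
Since $c_{ij}\lesssim Z$, we have $\E[\cL^4]\lesssim\sigma^4+\sigma^2\lesssim\sigma^2$, and so $\E[\cL^2\one_{\cG^c}]\lesssim\sigma\,\Pro(\cG^c)^{1/2}=o(\sigma^2)$. We conclude that $\|\lambda_1-z_0-\cL\|_2=o(\sigma)$. Taking expectations gives $\E[\lambda_1]=z_0+o(\sigma)$, and both claims follow.
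\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}{\rm(III)--(IV)}]
By (II), it suffices to study $\cL/\sigma$. Put $a=M/\sqrt{m_1}\le1$ and $\rho=Mu_\infty^2/(m_1\mu_2)$. Since $u_\infty$ is attained at a vertex with $d_i=M$, we have $\rho\le1$. Condition \eqref{eq:iff} reads $a^2\rho\to0$.

If $\Lambda^2\geq2M$, then $u_\infty\le2M/\Lambda$. So $\min\{\Lambda^2,u_\infty^2\}\le2M$ in all cases. Combining this with $\mu_4\le\Lambda^2\Gamma^2$, $\mu_4\le u_\infty^2\mu_2$ and $\Gamma\geq\mu_2\geq\mu_1^2=1$, we get
\begin{equation}\label{eq:mu4}
\mu_4\le2M\Gamma^2.
\end{equation}
By \eqref{eq:sigma}, the Lyapunov ratio of $\cL$ satisfies
\[
\frac{\sum_{i\le j}s_{ij}c_{ij}^3}{(Z\sigma)^3}\lesssim\frac{\mu_3^2+\mu_6/\Lambda^3}{\sqrt{m_1}\,\Gamma^3}\le q+\frac{u_\infty^2}{\Lambda\sqrt{m_1}\,\Gamma},\qquad q=\frac{\mu_2\mu_4}{\sqrt{m_1}\,\Gamma^3}.
\]
The last fraction in the bound is at most $M^{-1/2}$, because $m_1\Gamma^2\geq Mu_\infty^4/\Lambda^2$. It tends to zero, since $M\geq\eta$ by \eqref{eq:Lambda}. Next, $q\le2a$ by \eqref{eq:mu4}, and $q\le u_\infty^2/(\sqrt{m_1}\mu_2)=\rho/a$. Hence $q^4\le8a^2\rho$, and \eqref{eq:iff} implies the CLT.

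If \eqref{eq:iff} fails, then $a\asymp\rho\asymp1$ along a subsequence. There $u_\infty^2\asymp M\mu_2$, so $\mu_4/\Lambda^2\lesssim\mu_2^2$ and $Z\sigma\asymp\sqrt{m_1}\mu_2\asymp u_\infty^2$. Let $d_i=M$, and note that $p_{ii}=a^2$ stays away from $0$ and $1$. Along a further subsequence, $c_{ii}h_{ii}/(Z\sigma)$ converges to a non-degenerate two-point law, and the independent remainder of $\cL/\sigma$ converges as well. By Cram\'er's decomposition theorem the limit of $\cL/\sigma$ is not Gaussian. This proves (III).

If $a\to0$, then $s_{ij}\sim p_{ij}$ uniformly. Diagonal terms are negligible, because $\sum_ip_{ii}u_i^4\le M\mu_4=o(m_1\Gamma^2)$ by \eqref{eq:mu4}. Therefore
\[
Z^2\sigma^2\sim\frac12\sum_{i,j}p_{ij}\Big(2u_iu_j+\frac{u_i^2+u_j^2}\Lambda\Big)^2=m_1\Big(2\mu_2^2+\frac{4\mu_1\mu_3}\Lambda+\frac{\mu_4+\mu_2^2}{\Lambda^2}\Big),
\]
which proves (IV).
\end{proof}

\section{Proof of Theorem \ref{thm:vector}}\label{sec:vector}

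We keep the notation of Section \ref{sub:clt}. On $\cG$ the eigenvalue $\lambda_1$ is simple and $d^tx(\lambda_1)=m_1>0$, so $v_1=x(\lambda_1)/\|x(\lambda_1)\|$. Since $\|x(\lambda_1)\|^2=-m_1F'(\lambda_1)$, \eqref{eq:Fder} and \eqref{eq:tight} give
\begin{equation}\label{eq:vx}
\sqrt Z\,v_1=\big(1+O_\Pro(1/\eta)\big)\,x(\lambda_1),
\end{equation}
where the prefactor is a scalar.

\begin{proof}[Proof of {\rm(I)}]
By Lemma \ref{lem:x}, $\E\av{|x(w)|^2}\lesssim\mu_2$ on $\partial\cD$. Cauchy's formula and \eqref{eq:tight} then give $\av{|x(\lambda_1)-x(\Lambda)|^2}=O_\Pro(\mu_2/\eta^2)$. The same lemma gives $\av{|x(\Lambda)-u|^2}=o_\Pro(\mu_2)$. Now use \eqref{eq:vx}.
\end{proof}

\begin{proof}[Proof of {\rm(II)}]
Write $s=s(i)$. By (A1), $s^2\asymp d_i\mu_2$, so the hypothesis says that $d_i/\eta=o(s)$. By \eqref{eq:schurx} and Lemma \ref{lem:x}, $\|x_i(w)\|_2\lesssim g_i(d_i+s)=o(\eta g_is)$ on $\cD$. Cauchy's formula, \eqref{eq:tight} and \eqref{eq:vx} give
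\[
\sqrt Z\,v_1(i)=x_i(\Lambda)+o_\Pro(g_is).
\]
From now on $w=\Lambda$. We have $x_i=u_i+g_i\zeta_i+(r_i-g_i)(d_i+\zeta_i)$. By \eqref{eq:diag}, the last term has $L^1$-norm $O(g_i^2(d_i+s))=o(g_is)$. Furthermore, by independence,
\begin{equation}\label{eq:zeta}
\E\Big|\zeta_i-\sum_jh_{ij}u_j\Big|^2\le u_i^2+\frac{d_i}{m_1}\sum_{j\neq i}d_j\,\E|x_j^{(i)}-u_j|^2.
\end{equation}
Here $u_i\le d_i/\eta=o(s)$. On $\Omega$, Schur's formula gives $x_j-x_j^{(i)}=R_{ji}(d_i+\zeta_i)$. By \eqref{eq:apriori} and $Md_i\le m_1$,
\[
\frac1{m_1}\sum_{j\neq i}d_j\,\E|x_j-x_j^{(i)}|^2\lesssim\frac{M(d_i^2+d_i\mu_2)}{m_1\eta^2}\le\frac{d_i+\mu_2}{\eta^2}=o(\mu_2).
\]
Together with Lemma \ref{lem:x}, this shows that \eqref{eq:zeta} is $o(s^2)$, and the expansion follows. If $d_i\gg u_\infty^2/\mu_2$, then the independent summands $h_{ij}u_j$ are uniformly $o(s)$, and Lindeberg's theorem applies.
\end{proof}

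\section{Proofs of Proposition \ref{prop:sharp}, Theorem \ref{thm:hubs} and Corollary \ref{cor:power}}\label{sec:rest}

In the first two proofs a few vertices are called hubs, $S$ is the set of the other vertices, and $a_i=(A_{ij})_{j\in S}$ for a hub $i$. The graph induced on $S$ is again a Chung-Lu graph, with expected degrees $\alpha d_j$, where $\alpha=\sum_{j\in S}d_j/m_1$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $N=\lfloor n^{1/3}\rfloor$ hubs with $d_i=M=\ell^4$, and give all other vertices the same expected degree $t\ell^2$, where $t\in[\frac12,2]$. Then $f(\ell^2+\frac14\sqrt\ell)=t+o(1)$ uniformly. By continuity we can choose $t$ such that $\eta=\frac14\sqrt\ell$. Since $u_\infty=n^{o(1)}$ and $Z\gtrsim n$, we have $\sigma\le n^{-1/2+o(1)}$.

The variables $\|a_i\|^2$ are i.i.d.\ binomial with parameters $n-N$ and $p=n^{-1+o(1)}$, and have mean $M-o(1)$. By Cram\'er's moderate deviation theorem, their maximum is $M+(1+o_\Pro(1))\sqrt{2M\log N}$. Since $\lambda_1\geq\max_i\|a_i\|$ and $1/\sqrt6>\frac25$, (T1) gives $\E[\lambda_1]\geq\sqrt M+\frac25\sqrt\ell$ for large $n$. This proves the first claim.

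Suppose that $(\lambda_1-\E[\lambda_1])/\sigma$ is tight. Put $\eps=\ell^{-10}$ and $w=\E[\lambda_1]-\eps$, and note that $w\lesssim\ell^2$ by (T2). The following statements hold with probability tending to one. First, $w<\lambda_1<w+2\eps$. Second, $A_{ij}=0$ for all hubs $i,j$. Third, $\|A_{SS}\|\le w-1$, because Theorem \ref{thm:value} applied to $A_{SS}$ gives $\|A_{SS}\|\le t\ell^2+O_\Pro(1)$, while $t\ell^2\le m_2/m_1\le\Lambda$.

On the last event $U=(w-A_{SS})^{-1}$ has non-negative entries, $U_{jj}\geq1/w$ and $\|U\|\le1$. The non-negative sum $\sum_{i\neq j}a_i^tUa_j$ has conditional mean at most $N^2p^2n=o(\eps)$. Let $Y=\max_ia_i^tUa_i$. By Schur's complement, $\lambda_1>w$ forces $Y\geq w-o_\Pro(\eps)$. Since $U\preceq(1+2\eps)(w+2\eps-A_{SS})^{-1}$, the bound $\lambda_1<w+2\eps$ forces $Y\le(1+2\eps)(w+2\eps)$. Hence $|Y-w|<\ell^{-7}$ with probability tending to one.

Fix realisations of $A_{SS}$ with $\|A_{SS}\|\le w-1$ for which this remains true conditionally, and let $q_\pm$ be the conditional probability that $a_1^tUa_1>w\pm\ell^{-7}$. As $Y$ is a maximum of $N$ i.i.d.\ variables, $Nq_-\to\infty$ and $Nq_+\to0$. Now change a uniformly chosen zero of $a_1$ into a one. This increases $a_1^tUa_1$ by at least $1/w>2\ell^{-7}$. On vectors with $m\le2M$ ones, the law of the new vector has density
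\[
\frac{m(1-p)}{(n-N-m+1)p}\le3
\]
with respect to the law of $a_1$. So $q_-\le3q_++\Pro(\|a_1\|^2>2M-1)=o(1/N)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hubs}]
The hubs are $1,\dots,k$, so $\alpha=1-O(d_1/m_1)$ and $\alpha d_j=d_j+o(1)$. We apply Section \ref{sub:exp} to the graph on $S$, with $z=\sqrt{d_1}$ and $M=\max\{d_{k+1},d_1/4\}\asymp z^2$. The symbols $f,F,R,r,\eta,\mu_2$ refer to this graph. Fix $t\in\mathbb R$ and put $w=z+t$. The hypotheses give $f(z)\to\gamma$ and \eqref{eq:adm}, and hence also $f(w)\to\gamma$. By Lemmas \ref{lem:mean} and \ref{lem:lin}, $F(w)=\gamma+o_\Pro(1)$.

Let $e=(d_j/\sqrt{m_1})_{j\in S}$, so that $F=e^tRe$. With probability tending to one, $w-A_{SS}$ is positive definite, with inverse $U=R+Ree^tR/(1-F)$. Then $\lambda_1<w$ if and only if the matrix
\[
Q=\big(w\one_{\{i=j\}}-A_{ij}-a_i^tUa_j\big)_{i,j\le k}
\]
is positive definite. For $i,j\le k$ we have $A_{ij}=o_\Pro(1)$. Write $a_i=(d_i/\sqrt{m_1})e+h_i$, where $d_i/\sqrt{m_1}\to0$. By Lemma \ref{lem:x}, $\E|h_i^tRe|^2\lesssim d_1\mu_2/m_1\to0$. Hence $a_i^tUa_j=h_i^tRh_j+o_\Pro(1)$.

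By \eqref{eq:apriori}, $h_i^tRh_j$ for $i\neq j$ has second moment $O(d_1^2/(m_1\eta))=o(1)$, and so does the off-diagonal part of $h_i^tRh_i$. The diagonal part is
\[
\sum_{j\in S}h_{ij}^2r_j=\frac{\|h_i\|^2}w+\sum_{j\in S}(h_{ij}^2-s_{ij})\Big(r_j-\frac1w\Big)+\sum_{j\in S}s_{ij}\Big(r_j-\frac1w\Big).
\]
By \eqref{eq:diag} the first sum on the right is $o_\Pro(1)$, and by \eqref{eq:diag} and \eqref{eq:el1} the second is $\gamma d_i/z^2+o_\Pro(1)$. Moreover, $\E|\|h_i\|^2-D_i|\le k+3\sum_{j\in S}p_{ij}^2=o(z)$, by the last bound in \eqref{eq:el1}. Thus
\[
Q=\diag\big(w-D_i/w-\gamma d_i/z^2\big)_{i\le k}+o_\Pro(1).
\]
We have $\sqrt{D_i}=\sqrt{d_i}+O_\Pro(1)$. Passing to a subsequence, we may assume that each $z-\sqrt{d_i}$ is either bounded or tends to infinity. In the first case the $i$-th diagonal entry is $2(w-\sqrt{D_i}-\gamma/2)+o_\Pro(1)$, and in the second it tends to infinity in probability. Put $Y=\max_{i\le k}\sqrt{D_i}+\gamma/2$. For each $t$ and each $\eps>0$, the events $\{\lambda_1\geq w>Y+\eps\}$ and $\{\lambda_1<w<Y-\eps\}$ therefore have vanishing probability. Since $Y-z$ is tight, finitely many values of $t$ suffice to conclude that $\lambda_1=Y+o_\Pro(1)$. The last statement follows from the CLT for the independent variables $\|a_i\|^2=D_i+o_\Pro(1)$.
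\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
(I) We have $m_1\sim\frac{\tau-1}{\tau-2}n$, and $N\sim nM^{1-\tau}\to\infty$ vertices have $d_i=M$. Put $K=NM^2/m_1\asymp M^{3-\tau}\gg\sqrt\ell$. By \eqref{eq:Lambda}, Assumption \ref{ass} holds. A Riemann sum approximation shows that, as finite measures on $[0,1]$,
\[
\frac1{NM^2}\sum_id_i^2\,\delta_{d_i/M}\weak\pi(dt)=\delta_1(dt)+(\tau-1)t^{2-\tau}dt,
\]
where $\delta$ now denotes a point mass. In particular $m_2/m_1\asymp K$, and \eqref{eq:Lambda} gives $\eta\asymp K$. Hence $u_\infty\asymp M/K$. Since $Ku_\infty^2/M\le\mu_2\le u_\infty$, also $\mu_2\asymp M/K\asymp M^{\tau-2}$. This proves the claim on $v_1$. It also gives $\mu_3/\Lambda\lesssim\mu_2^2/\Lambda$ and $\mu_4/\Lambda^2\lesssim\mu_2^2/K$. By Theorem \ref{thm:value}(IV),
\[
\sigma^2\sim\frac{2\kappa^2M^2}{m_1},\qquad\kappa=\frac{\sum_id_iu_i^2}{MZ},
\]
and it remains to find the limit of $\kappa$.

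If $\tau<5/2$, then $\Lambda\gg\sqrt M$, and $\kappa\sim m_3/(Mm_2)\to\int t\,d\pi/\int d\pi=\frac{3(3-\tau)}{2(4-\tau)}$.

If $\tau=5/2$, then $K\sim\sqrt M/3$. So $\Lambda/\sqrt M$ tends to the solution $y>1$ of $\int y(y^2-t)^{-1}\pi(dt)=3$, and $\kappa$ tends to
\begin{equation}\label{eq:kappa}
\kappa_{5/2}=\frac{\int t\,(y^2-t)^{-2}\,\pi(dt)}{\int(1+t/y^2)(y^2-t)^{-2}\,\pi(dt)}.
\end{equation}

If $\tau>5/2$, then $K\ll\sqrt M$ and $\Lambda\sim\sqrt M$. The vertices with $d_i=M$ contribute $Nu_\infty^2\asymp NM^2/K^2$ to $\sum_iu_i^2$. Those with $d_i\le M/2$ contribute $O(m_2/M)=O(NM)$. The remaining vertices are of the form $i=N+1+j$ with $0\le j\lesssim N$, and satisfy $g_i\lesssim(K+j\sqrt M/N)^{-1}$. They contribute $O(M^2/K^2+NM^{3/2}/K)$. The first group dominates, and so $\kappa\to\frac12$.

(II) Apply Theorem \ref{thm:hubs} with $k=1$. Here $d_1^2\ll n\asymp m_1\asymp m_2$ and $d_2/d_1$ is a constant smaller than one, so that $\gamma=0$.
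\end{proof}

\end{document}
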